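\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{A Balanced Data Dividend That Withstands\\ False and Duplicated Data in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paying for data invites people to fake it. This paper shows how to divide a fixed sum exactly among submitted examples, without checking identities, so that honest contributors keep all or nearly all of their expected shares however much false or duplicated data others submit. We assume that the $N$ genuine examples are independent draws from an unknown distribution with a prior, that cheaters do not see the honest examples, and that the payer later observes trusted examples. Payments can be negative, which is unavoidable.

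For finitely many labels and a uniform prior, a one-line rule guarantees each honest example an expected share of at least $1/N$, although the payer does not know $N$. The same rule guarantees $1/(N+J)$ for a Lipschitz prior density with finite Fisher information $J$. If label probabilities are also bounded away from zero and trusted examples are plentiful, its variance is asymptotically the least possible. For countably many labels and any known prior with integrable log-probabilities, a second rule guarantees $(1-\rho^N)/N$, where $\rho<1$ unless the prior is a point mass. An asymptotic version divides the realized profit of any learner with bounded profits and a positive limiting profit, provided that a constant fraction of the genuine data is submitted honestly.
\end{abstract}

\section{Introduction}
An organization that profits from data may return some of the profit to the people who supplied it. Bax \cite{bax} shows how to compute such a \textit{data dividend} in polynomial time, using Shapley and Owen values \cite{shapley,owen77}, for frequency-based decisions and nearest-neighbor classifiers. (See also \cite{ghorbani,jia}.) He closes by warning that payment will attract false data and disguised duplicates, and that data may therefore need to be verified. Verification is hard. A record drawn from a good generative model looks like any other record, a sample can often be enlarged without detection \cite{axelrod}, and a contributor can open many accounts.

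Earlier defenses address parts of this problem. Agarwal, Dahleh, and Sarkar \cite{agarwal} deter replication by paying out less than the whole sum, and they show that in their model anonymous sellers cannot be paid in a way that is both balanced and robust to replication. Other rules resist replication for restricted classes of games \cite{ohrimenko,han}. Burnat and Davidson \cite{burnat} resist false names when outside evidence links the copies. Bayesian mechanisms deter arbitrary misreports by a fixed set of contributors \cite{chen,clinton,sim}. The most recent of these, by Sim et al.\ \cite{sim}, combines truthfulness with Shapley fairness, under the assumption that no contributor submits under two names.

This paper gives balanced dividends that allow arbitrary fabrication, any number of names, and collusion, all at once. Suppose there are $N$ genuine examples, drawn independently from an unknown distribution. The payer sees only a list of $n$ submissions, and $n$ may be far larger than $N$. We want each honestly submitted example, unseen by the cheaters, to earn $1/N$ in expectation. To achieve this we use a resource that is already present in Bax's setting: out-of-sample examples, which arrive too late to inform decisions but in time to inform payments.

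For $k+1$ labels the rule is short. Let $p_z$ be the fraction of submissions with label $z$, and let $W_z$ be the waiting time for that label among the out-of-sample examples. Each submission with label $z$ receives
$$ \frac1n+\frac1k\Big(\sum_y p_y^2W_y-p_zW_z\Big). $$
Under a uniform prior this guarantees the full $1/N$, and honesty is the only Nash equilibrium. Under a Lipschitz prior with finite Fisher information $J$, it guarantees $1/(N+J)$. If label probabilities are also bounded away from zero, then with averaged waiting times it has the least asymptotic variance among all rules whose guarantee is asymptotic to $1/N$. Our most general rule needs neither smoothness nor a finite label set. For any known prior with integrable log-probabilities, other than a point mass, it falls short of $1/N$ by an exponentially small amount. All guarantees are in expectation, and contributors must be able to bear losses.

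The idea is to make an honest example's expected pay equal to a statistical error of the submitted data. We choose an error that is $1/N$, or nearly so, for genuine data and that no processing can reduce by much. Contamination then compensates the honest contributors, at the expense of those who caused it. Balancing a budget through side payments that average to zero for honest participants is a classical device \cite{agv,cremer}, which Safronov \cite{safronov} combines with Shapley values to resist coalitions. Our first rule also resembles the wagering mechanisms of Lambert et al.\ \cite{lambert}, which compare each score to an average and are immune to false names. Those mechanisms redistribute the players' own stakes. What is new here, to our knowledge, is the division of an outside sum in proportion to an unobserved number of genuine examples.

Section \ref{review} reviews Shapley values and defines the guarantee. Section \ref{lemmas} collects lemmas on estimation. Section \ref{freq} analyzes the rule above, Section \ref{general} treats general priors, and Section \ref{profit} moves from a fixed sum to realized profits. Section \ref{discussion} discusses limitations and future work.

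\section{Review: Shapley Values and False Data} \label{review}
Let $v(S)$ be the value of a set $S$ of participants. The Shapley value $\Sh_i(v)$ is the mean of $v(S\cup\{i\})-v(S)$, where $S$ is the set of predecessors of $i$ in a random order. In every order, these marginal contributions sum to the value of the full set minus $v(\emptyset)$. A random order can be generated by giving the participants independent arrival times, uniform on $[0,1]$.

Shapley dividends offer no protection against fabrication. Consider majority voting over two labels, with value zero when there is no majority, as in \cite{bax}. Someone with no data submits $M$ examples of each label, which leaves the decision and the profit unchanged. Suppose a genuine example arrives at time $t$. Given the other arrivals, it changes the decision for only two values of the number of earlier false examples with the first label. That number is binomial, so this has probability $O((Mt(1-t))^{-1/2})$. Integrating over $t$, the genuine example has Shapley value $O(M^{-1/2})$. As $M$ grows, the fabricator collects the entire profit. The same argument applies to Owen values if each false example is registered as its own coalition.

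Now we set up the model. Let $Z$ be a finite or countable set of at least two labels. (A label may encode an entire record, including its input.) A distribution $\theta$ on $Z$, with all $\theta_z>0$, is drawn from a prior $\pi$. Given $\theta$, the $N$ genuine examples and an unending sequence of out-of-sample examples are independent draws from $\theta$. For a list $F$ of labels and a vector $G$ indexed by $Z$, let $G(F)$ be the product of $G_z$ over the entries of $F$. In particular, $\theta(F)$ is the probability of $F$.

A \textit{rule} receives a nonempty list $D=(d_1,\ldots,d_n)$ and no names. It may flip coins and read out-of-sample examples, stopping with probability one. It then makes payments $\phi_1,\ldots,\phi_n$. We require that for each $\theta$, reordering the list reorders the payments in distribution. Each contributor receives the total for the examples that they submit, so splitting or merging accounts has no effect. Until Section \ref{profit}, the sum to be divided is one, and a rule is \textit{balanced} if its payments always total one.

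Call a genuine example \textit{honest} if it is submitted once, unchanged, and the rest of the list is produced without using it. The rest of the list may be any randomized function of the other $N-1$ genuine examples, and it may have any finite length. Let $\ell(F,\theta)$ be the expected payment to an example drawn from $\theta$ when $\theta$ is fixed and the rest of the list is $F$. We require it to be finite for almost every $\theta$. A rule \textit{guarantees} $g_N$ if
\begin{equation} \label{guarantee}
E\,\ell(F(X),\theta)\geq g_N
\end{equation}
for every randomized map $F$, where $X$ lists the other $N-1$ genuine examples. Expected payments to honest examples are always computed in this order. For our balanced rules $\ell\geq0$, so the outer expectation exists, though it may be $+\infty$.

If everyone is honest and payments are integrable, then by symmetry a balanced rule pays each example $1/N$ in expectation. So $1/N$ is the best possible guarantee. A guarantee also limits the gain from cheating. A coalition that holds $a$ genuine examples, and faces $N-a$ honest ones, receives at most
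\begin{equation} \label{coalition}
1-(N-a)g_N\leq \frac aN+(1-Ng_N).
\end{equation}

Two features of the model cannot be removed. First, $\theta$ must be uncertain. Someone who knows it can draw $M$ examples from it and reduce an honest share to $1/(M+1)$. Second, some payments must be negative. Otherwise, take a finite set of labels with expected total probability at least $1-\epsilon$ and submit $M$ copies of each. An honest example then earns at most $\epsilon+1/M$.

\section{Some Useful Lemmas on Estimation} \label{lemmas}
We need measures of error that cannot be improved by tampering with a sample. For the first, let $|Z|=k+1$, and for a distribution $p$ and a vector $u$ define
$$ \chi^2(p,\theta)=\sum_z\frac{(p_z-\theta_z)^2}{\theta_z}=\sum_z\frac{p_z^2}{\theta_z}-1, \qquad \Var_\theta(u)=\sum_z\theta_zu_z^2-\Big(\sum_z\theta_zu_z\Big)^2. $$
If the prior has a density $f$ that is Lipschitz on the closed simplex, define its Fisher information to be
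$$ J=\frac1k\,E\,\Var_\theta(\nabla\log f(\theta)), $$
with the gradient taken within the simplex. The uniform prior has $J=0$. If $f$ is proportional to $\prod_z\theta_z^{b_z}$ for nonnegative integers $b_z$, then $J=\sum_zb_z$. So $J$ measures prior knowledge in units of examples.

The next lemma is a form of the van Trees inequality \cite{gill}. For the uniform prior, compare \cite{olkin}. We give the proof because $f$ need not vanish on the boundary.

\begin{lemma} \label{vantrees}
Suppose the prior has a Lipschitz density and $J<\infty$. If a distribution $p$ is a randomized function of $N\geq1$ genuine examples, then
$$ E\,\chi^2(p,\theta)\geq\frac{k}{N+J}. $$
For the uniform prior, equality requires that $p$ almost surely equal the label frequencies of those examples.
\end{lemma}

\begin{proof}
By conditioning on its coins, assume $p$ is deterministic. Assume also that $E\chi^2$ is finite. Fix a sample $X$, with label counts $c$, and let $u(\theta)=\theta(X)f(\theta)$.

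Consider the vector field $(p-\theta)u(\theta)$ on the face $\theta_z=0$ of the simplex. If $p_z=0$, then the field is tangent to the face. If $p_z>0$, then $u/\theta_z$ is integrable, so the continuous nonnegative function $u$ vanishes on the face. In both cases there is no flux. Within the simplex, $p-\theta$ has divergence $-k$, so the divergence theorem gives $\int(p-\theta)\cdot\nabla u=k\int u$. Sum over $X$, noting that $\nabla f=0$ almost everywhere on $\{f=0\}$:
$$ E[(p-\theta)\cdot s]=k, \qquad\hbox{where } s_z=\frac{c_z}{\theta_z}+(\nabla\log f)_z. $$
The entries of $p-\theta$ sum to zero, so we may subtract $\sum_y\theta_ys_y$ from each $s_z$. Then Cauchy--Schwarz gives
$$ k^2\leq E\chi^2(p,\theta)\cdot E\Var_\theta(s). $$
Given $\theta$, each $c_z/\theta_z$ has mean $N$, so the cross term in $E\Var_\theta(s)$ vanishes. What remains is $E\sum_zN(1-\theta_z)+kJ=k(N+J)$, which proves the bound.

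For the uniform prior, equality in Cauchy--Schwarz requires a constant $\lambda$ with $p-\theta=\lambda(c-N\theta)$ for every $X$ and almost every $\theta$. So $\lambda=1/N$ and $p=c/N$.
\end{proof}

For the second measure of error, let $Z$ be countable and assume that $E|\log\theta_z|<\infty$ for each $z$. Define
$$ \rho=\sum_z\exp(E\log\theta_z). $$
By Jensen's inequality $\rho\leq1$, with equality only if the prior is a point mass. Call a random positive vector $G$ \textit{calibrated} if $E[\log\theta_z\mid G]=\log G_z$ for every $z$.

\begin{lemma} \label{jensen}
Let $G$ be calibrated, with $\sum_zG_z=x$. Let $X$ be a list of $N-1$ genuine examples, independent of $G$ given $\theta$. Then for every randomized map $F$,
$$ E\,\frac{G(F(X))}{\theta(F(X))}\geq x^{N-1}. $$
\end{lemma}

\begin{proof}
Condition on $G$ and on the coins of $F$. The expectation is the sum, over lists $X\in Z^{N-1}$, of
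$$ E\Big[\theta(X)\frac{G(F(X))}{\theta(F(X))}\,\Big|\,G\Big]. $$
By calibration, the logarithm of the quantity in brackets has conditional mean $\log G(X)$. By Jensen's inequality each term is at least $G(X)$, and these sum to $x^{N-1}$.
\end{proof}

\begin{lemma} \label{calibrate}
For each $x\in(\rho,1)$, a calibrated vector with $\sum_zG_z=x$ can be generated from coins and an almost surely finite number of out-of-sample examples.
\end{lemma}

\begin{proof}
For a finite list $T$ of out-of-sample labels, let $\pi_T$ be the posterior and let $G^T_z=\exp(E_{\pi_T}\log\theta_z)$. The entries of $G^T$ sum to at most one, and those of $G^\emptyset$ sum to $\rho$. The infinite sequence determines $\theta$, so by martingale convergence $G^T_z\to\theta_z$ almost surely as $T$ grows. By Fatou's lemma the sum eventually reaches $x$. Stop the first time that it does, and let $P$ be the distribution of the stopped list under the prior.

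The sum may overshoot $x$, so we discard some information. For each possible stopped list $T$, the function
$$ t\mapsto\sum_z(G^\emptyset_z)^{1-t}(G^T_z)^t $$
is continuous on $[0,1]$ by dominated convergence, and it is at most $(1-t)\rho+t$. Let $t_T$ be the least $t$ at which it equals $x$. Then $t_0\leq t_T\leq1$, where $t_0=(x-\rho)/(1-\rho)$.

Select a list by repeating the following round. With probability $t_0$, select the actual stopped list. Otherwise simulate an independent list $T$ from $P$, and select it with probability $(1/t_T-1)/(1/t_0-1)$. The probability that a round makes a selection is positive and does not depend on $\theta$ or on the actual list. So the joint distribution of the selected list and $\theta$ is proportional to
$$ t_0P(T)\,\pi_T+t_0P(T)\Big(\frac1{t_T}-1\Big)\pi=\frac{t_0P(T)}{t_T}\big[t_T\pi_T+(1-t_T)\pi\big]. $$
Given that $T$ is selected, $\theta$ has the distribution in brackets. Hence $G_z=(G^\emptyset_z)^{1-t_T}(G^T_z)^{t_T}$ is calibrated, and its entries sum to $x$.
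\end{proof}

The last lemma uses a standard method for removing bias \cite{rhee}.

\begin{lemma} \label{unbiased}
For any bounded measurable $w$, there is an integrable estimate $\hat w$, based on coins and finitely many out-of-sample examples, with $E[\hat w\mid\theta]=w(\theta)$ almost surely.
\end{lemma}

\begin{proof}
Let $w_0=0$. For $j\geq1$, let $w_j$ be the posterior mean of $w$ after $m_j$ examples. By martingale convergence we can choose increasing $m_j$ with $E|w_j-w|\leq2^{-j}$. Draw $j\geq1$ with probability $2^{-j}$ and let $\hat w=2^j(w_j-w_{j-1})$. The series $\sum_j(w_j-w_{j-1})$ converges absolutely in $L^1$ to $w$, which gives both claims.
\end{proof}

\section{Frequency-Based Dividends} \label{freq}
In this section there are $k+1$ labels. This is the setting of one bin in the frequency-based decision making of \cite{bax}. For several bins with independent priors, give each bin its own sum and apply the rule to each.

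\subsection{A Rule and Its Guarantee}
Choose an integer $R\geq1$, which may depend on $n$. Let $W_z$ be the position of the $R$th occurrence of $z$ among the out-of-sample examples, divided by $R$. Given $\theta$, it has mean $1/\theta_z$ and variance at most $1/(R\theta_z^2)$. Let $p$ be the label frequencies in $D$. The \textit{frequency rule} is
\begin{equation} \label{rule}
\phi_i=\frac1n+\frac1k\Big(\sum_yp_y^2W_y-p_{d_i}W_{d_i}\Big).
\end{equation}
It is balanced, because $\sum_yp_y^2W_y$ is the average of $p_{d_i}W_{d_i}$ over $i$. The product $p_zW_z$ estimates how overrepresented label $z$ is, and the rule moves money from overrepresented labels to underrepresented ones.

\begin{lemma} \label{identity}
For every $\theta$ and $F$, the frequency rule has
$$ \ell(F,\theta)=\frac1k\,E\,\chi^2(p,\theta), $$
where the expectation is over the honest example, which is included in $p$.
\end{lemma}

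\begin{proof}
Let $c$ be the label counts of $F$, which sum to $n-1$. The honest example $d_1$ has label $z$ with probability $\theta_z$, and then $p_z=(c_z+1)/n$. So
$$ E[p_{d_1}W_{d_1}]=\sum_z\theta_z\,\frac{c_z+1}{n}\,\frac1{\theta_z}=1+\frac kn. $$
Also $E\sum_yp_y^2W_y=1+E\chi^2(p,\theta)$. Substitute both into Expression \ref{rule}.
\end{proof}

\begin{theorem} \label{freqthm}
If the prior has a Lipschitz density with $J<\infty$, then for every $N\geq1$ the frequency rule guarantees
$$ g_N=\frac1{N+J}. $$
For the uniform prior it guarantees $1/N$, and Inequality \ref{guarantee} is strict unless $F(X)$ is almost surely a reordering of $X$.
\end{theorem}

\begin{proof}
The submitted frequencies $p$ are a randomized function of the $N$ genuine examples, so combine Lemmas \ref{identity} and \ref{vantrees}. For the uniform prior, equality requires that, almost surely, adding any one label to $F(X)$ gives the same frequencies as adding it to $X$. Changing the added label moves a frequency by $1/n$ in one list and by $1/N$ in the other. So $n=N$, and the counts agree.
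\end{proof}

The negative part of an honest payment is at most $W_{d_1}/k$, which has mean $(k+1)/k$. So for this rule, honest payments have expectations in the ordinary sense.

\begin{corollary}
Suppose the prior is uniform and there are at least two contributors, each holding at least one genuine example. Any coalition short of all contributors strictly loses by altering its pooled label counts with positive probability while the others are honest. Up to reordering, honesty is the only Nash equilibrium with well-defined expected payments.
\end{corollary}

\begin{proof}
The first claim follows from balance and the strict inequality in Theorem \ref{freqthm}. It implies that honesty is an equilibrium. Now take any equilibrium. Contributor $j$, with $a_j$ examples, can secure $a_j/N$ through honesty. These amounts total one, so $j$ receives exactly $a_j/N$, and honesty cannot earn $j$ more. By Theorem \ref{freqthm}, the pooled counts of the others are almost surely correct. If $\Delta_l$ is the vector of submitted minus genuine counts for contributor $l$, then $\sum_{l\neq j}\Delta_l=0$ for every $j$. Summing over $j$ gives $\sum_l\Delta_l=0$, so each $\Delta_j=0$.
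\end{proof}

For an illustration, suppose genuine example $j$ is submitted a fixed number $m_j$ of times, with $m_1=1$. Then $p_z$ has mean $\theta_z$ and variance $\theta_z(1-\theta_z)\sum_jm_j^2/n^2$. By Lemma \ref{identity}, for every $\theta$ the first example earns
$$ \frac{m_1^2+\cdots+m_N^2}{(m_1+\cdots+m_N)^2}\geq\frac1N. $$
If two people hold one example each and one of them submits it twice, then the duplicator's share falls from $1/2$ to $4/9$.

Given the waiting times, all payments take O($n+k$) arithmetic operations. The rule does not use the prior, so Theorem \ref{freqthm} may be applied with the cheaters' own beliefs as the prior. By Inequality \ref{coalition}, they can expect to gain at most $J/(N+J)$ in total.

\subsection{The Least Possible Variance}
Protection makes payments fluctuate. For a list of $n$ honest examples, let
$$ \sigma_n^2=E\sum_{i=1}^n\Big(\phi_i-\frac1n\Big)^2. $$
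Throughout this subsection, assume that for some $\gamma>0$ the prior has $\theta_z\geq\gamma$ for all $z$. We will show that no rule with a comparable guarantee has less asymptotic variance than the frequency rule. The reason is that careful duplication barely changes the distribution of the list, so only large payments can respond to it.

For each $\theta$, let the coordinates of $\eta(z)\in\mathbb R^k$ form an orthonormal basis for the functions of $z$ that have mean zero under $\theta$. Then $\eta(y)\cdot\eta(z)=I(y=z)/\theta_z-1$, where $I$ is the indicator function. Norms of tensors are Euclidean.

\begin{lemma} \label{chaos}
Suppose a balanced rule guarantees $g_N$ and has $\sigma_n<\infty$. Suppose $F$ turns $N-1$ genuine examples into exactly $n-1$ labels $f_1,\ldots,f_{n-1}$, listed in random order. Let $M_q=E[\eta(f_1)\otimes\cdots\otimes\eta(f_q)\mid\theta]$. Then
$$ ng_N-1\leq\sigma_n\sqrt{Q}, \qquad\hbox{where } Q=\sup_\theta\sum_{q=1}^{n-1}q\binom{n-1}{q}\|M_q\|^2. $$
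\end{lemma}

\begin{proof}
Let $D$ consist of $n$ genuine examples and let $\psi_i=E[\phi_i\mid D,\theta]-1/n$. Given $\theta$, let $\Lambda$ be the likelihood ratio of $(f_1,\ldots,f_{n-1})$ to a genuine list. Let $\Lambda_i$ be its value on $D$ without entry $i$, and let $\bar\Lambda$ be the average of the $\Lambda_i$. The guarantee says that $E[\psi_i\Lambda_i]\geq g_N-1/n$ for each $i$. Balance says that $\sum_i\psi_i=0$. So
$$ ng_N-1\leq E\sum_i\psi_i(\Lambda_i-\bar\Lambda)\leq\sigma_n\Big(E\sum_i(\Lambda_i-\bar\Lambda)^2\Big)^{1/2}. $$
Given $\theta$, the orthogonal (Hoeffding) expansion of $\Lambda_i$ is
$$ \Lambda_i=\sum_{S\not\ni i}\Big\langle M_{|S|},\bigotimes_{j\in S}\eta(d_j)\Big\rangle. $$
For $|S|=q$, the term for $S$ has second moment $\|M_q\|^2$, and its coefficient in $\Lambda_i-\bar\Lambda$ is $I(i\notin S)-(n-q)/n$. The squares of these coefficients sum over $i$ to $q(n-q)/n$. Finally, $\binom nq(n-q)/n=\binom{n-1}q$.
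\end{proof}

\begin{lemma} \label{attack}
Fix an integer $s\geq1$. For all small enough $\beta>0$ and all large $n$, there is a map as in Lemma \ref{chaos} with $N=n-s\lfloor\beta n\rfloor$, such that
$$ \limsup_{n\to\infty}Q\leq\beta^2\Big((s+1)\sqrt k+\frac{k+1}\gamma\Big)^2+O(\beta^3). $$
The implied constant depends only on $s$ and $\gamma$.
\end{lemma}

\begin{proof}
Let $m=\lfloor\beta n\rfloor$. Form $m$ disjoint blocks of $s^2$ genuine examples, which is possible for large $n$ if $\beta(s^2+s)<1$. Sort each block by label and duplicate every $s$th entry, starting from an independent uniform offset in $\{1,\ldots,s\}$. Submit all the genuine examples and the $ms$ duplicates in random order.

Fix $\theta$. Define symmetric tensors $B_q$ by
$$ \sum_q\langle B_q,u^{\otimes q}\rangle=E\prod_z(1+u\cdot\eta(z)), $$
with the product over the $s^2+s$ entries of one enlarged block. Blocks are independent, and an example outside the blocks has $E[1+u\cdot\eta]=1$. So
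\begin{equation} \label{power}
\sum_q\binom{n-1}q\langle M_q,u^{\otimes q}\rangle=\Big(\sum_q\langle B_q,u^{\otimes q}\rangle\Big)^m.
\end{equation}

A label with count $c_z$ in a block receives $c_z/s+\xi_z$ duplicates, where $|\xi_z|\leq1$, $\sum_z\xi_z=0$, and $E[\xi\mid c]=0$. The sum of $\eta$ over the enlarged block is
$$ A=\Big(1+\frac1s\Big)\sum_zc_z\eta(z)+\sum_z\xi_z\eta(z). $$
So $B_1=EA=0$, and $E[AA^\top]=(s+1)^2I_k+\Xi$. Here $\Xi$ is positive semidefinite, with trace $E\sum_z\xi_z^2/\theta_z\leq(k+1)/\gamma$. The sum of $\eta\eta^\top$ over the enlarged block has mean $(s^2+s)I_k$. Subtracting,
$$ 2B_2=(s+1)I_k+\Xi, \qquad 2\|B_2\|\leq(s+1)\sqrt k+\frac{k+1}\gamma. $$
By Equation \ref{power}, $M_1=0$ and $\binom{n-1}2M_2=mB_2$. So the term $q=2$ in $Q$ is $2m^2\|B_2\|^2/\binom{n-1}2$, which gives the main term in the lemma.

For the remaining terms, let $C=(s^2+s)^2/\gamma$. Since $\|\eta\|\leq\gamma^{-1/2}$ and $B_1=0$, for every $t>0$,
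$$ \sum_q\|B_q\|t^q\leq e^{\sqrt Ct}-\sqrt Ct\leq e^{Ct^2}. $$
Symmetrizing a tensor does not increase its norm, so Equation \ref{power} gives $\binom{n-1}q\|M_q\|\leq e^{mCt^2}t^{-q}$. Taking $t^2=q/(2mC)$ makes this $(2emC/q)^{q/2}$. Since $\binom{n-1}q\geq((n-1)/q)^q$, term $q$ is at most $q\,(2eCm/(n-1))^q$. For small $\beta$, these bounds sum over $q\geq3$ to $O(\beta^3)$.
\end{proof}

\begin{theorem} \label{variance}
Suppose that $\theta_z\geq\gamma>0$ for all $z$, almost surely. Every balanced rule whose guarantees satisfy $Ng_N\to1$ has
$$ \liminf_{n\to\infty}\sigma_n^2\geq\frac1k. $$
If the prior also has a Lipschitz density with $J<\infty$, then the frequency rule with $R/n\to\infty$ has $Ng_N\to1$ and $\sigma_n^2\to1/k$.
\end{theorem}

\begin{proof}
With $N=n-s\lfloor\beta n\rfloor$, we have $ng_N-1\to s\beta/(1-s\beta)$. Combine Lemmas \ref{chaos} and \ref{attack}, and let $\beta\to0$:
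$$ \liminf_{n\to\infty}\sigma_n^2\geq\frac{s^2}{\big((s+1)\sqrt k+(k+1)/\gamma\big)^2}. $$
Let $s\to\infty$ to get the lower bound.

For the frequency rule, $\sum_i(\phi_i-1/n)^2$ is $n/k^2$ times the variance of $p_zW_z$ under $p$. So it is at most $(n/k^2)\sum_zp_z(p_zW_z-1)^2$. Average over the waiting times and use the binomial moment
$$ E[p_z(p_z-\theta_z)^2\mid\theta]=\frac{\theta_z^2(1-\theta_z)}n+\frac{\theta_z(1-\theta_z)(1-2\theta_z)}{n^2}. $$
This gives
$$ \sigma_n^2\leq\frac n{k^2}\Big(\frac kn+\frac{k+1}{\gamma n^2}+\frac1{R\gamma^2}\Big), $$
which tends to $1/k$. Theorem \ref{freqthm} supplies the guarantee.
\end{proof}

So the standard deviation of each payment must be at least about $1/\sqrt{kn}$, compared with a mean of $1/n$. Richer labels make protection cheaper.

\section{General Priors} \label{general}
Now let $Z$ be any countable set, such as the set of all finite strings. Assume that the payer knows the prior and that $E|\log\theta_z|<\infty$ for each $z$. The prior may be discrete, parametric, or nonparametric. Lemma \ref{jensen} gives an error that cannot be pushed below $x^{N-1}$. Since $\int_0^1x^{N-1}dx=1/N$, we will choose $x$ at random.

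\subsection{A Rule and Its Guarantee}
The \textit{likelihood rule} proceeds as follows.
\begin{itemize}
\item Draw $x$ uniformly from $(0,1)$. If $x\leq\rho$, pay each example $1/n$ and stop.
\item Generate a calibrated $G$ with $\sum_zG_z=x$, by Lemma \ref{calibrate}.
\item For each $j$ in turn, read fresh out-of-sample examples until label $d_j$ appears. Let $W_j$ be the number read, and let $r_j=G_{d_j}W_j/x$.
\item Define the game $v(S)=\sum_{j=1}^n\prod_{l\in S-\{j\}}r_l$, and pay
$$ \phi_i=\frac1n+x^{n-1}\Big(\prod_{j\neq i}r_j-1-\Sh_i(v)\Big). $$
\end{itemize}
The product rewards example $i$ for the error of the other submissions, and the Shapley values collect the money to pay for it.

\begin{lemma} \label{likelihood}
The likelihood rule is balanced. For a list $F$ of length $n-1$,
$$ \ell(F,\theta)=\frac{\rho^n}n+\int_\rho^1E\Big[\frac{G(F)}{\theta(F)}\,\Big|\,\theta,x\Big]dx. $$
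\end{lemma}

\begin{proof}
Since $v(\emptyset)=n$, the Shapley values sum to $\sum_i\prod_{j\neq i}r_j-n$. This proves balance.

Let the honest example be first, and condition on $\theta$, $x>\rho$, and $G$. The $r_j$ are independent, and
$$ Er_1=\sum_z\theta_z\frac{G_z}{x\theta_z}=1, \qquad Er_j=\frac{G_{d_j}}{x\theta_{d_j}}\quad(j\neq1). $$
Each marginal contribution of the honest example has the form
$$ v(S\cup\{1\})-v(S)=(r_1-1)\sum_{j\neq1}\prod_{l\in S-\{j\}}r_l, $$
so it has mean zero. Hence $\phi_1$ has conditional mean $1/n-x^{n-1}+G(F)/\theta(F)$. For fixed $\theta$ and $F$, the means of the nonnegative variables $r_j$ are bounded uniformly in $x$ and $G$, so $\phi_1$ is integrable. Average over $G$ and $x$, using $\int_\rho^1x^{n-1}dx=(1-\rho^n)/n$.
\end{proof}

\begin{theorem} \label{generalthm}
Let $Z$ be countable, and let the prior be known, with $E|\log\theta_z|<\infty$ for each $z$. The likelihood rule is balanced, and for every $N\geq1$ it guarantees
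$$ g_N=\frac{1-\rho^N}N. $$
When the others are honest, no coalition can raise its expected share by more than $\rho^N$.
\end{theorem}

\begin{proof}
By Lemmas \ref{likelihood} and \ref{jensen}, $E\ell(F(X),\theta)\geq\int_\rho^1x^{N-1}dx$. For coalitions, apply Inequality \ref{coalition}.
\end{proof}

As in \cite{bax}, the exponentially many terms of the Shapley value can be gathered. Conditioning on the arrival time of $i$, as in \cite{owen72}, gives
$$ \Sh_i(v)=(r_i-1)\sum_{j\neq i}\int_0^1\prod_{l\neq i,j}(1-t+tr_l)\,dt. $$
So once the $r_j$ are known, the payments take polynomially many arithmetic operations. However, generating $G$ requires posterior calculations, and waiting for a rare label takes a long time. We claim no bound on the variance of this rule or on the number of examples that it reads.

\subsection{Dependence on the Prior}
The guarantee is weak when $N$ is small compared with $1/(1-\rho)$. In general this cannot be avoided.

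\begin{theorem}
Let $Z$ be finite, and let the prior give probability $1/2$ to each of two distinct distributions. If a balanced rule has guarantees $g_N\geq0$ for all $N$, then
$$ g_N\leq\min\Big(\frac1N,\,16(1-\rho)\Big)\leq26\,\frac{1-\rho^N}N. $$
\end{theorem}

\begin{proof}
Call the distributions $\theta$ and $\theta'$, so $\rho=\sum_z\sqrt{\theta_z\theta'_z}$. A cheater may ignore their data, so $\ell(F,\theta)+\ell(F,\theta')\geq2g_N$ for every list $F$. A cheater with many examples can distinguish $\theta$ from $\theta'$ with vanishing error, so $\ell(F,\theta)+\ell(F',\theta')\geq0$ for all lists $F$ and $F'$. Hence $c=\inf_F\ell(F,\theta)$ is finite, and both $\ell(\cdot,\theta)-c$ and $\ell(\cdot,\theta')+c$ are nonnegative. For $m+1$ honest examples,
\begin{align*}
\frac1{m+1}&=\frac12\sum_{F\in Z^m}\Big[\theta(F)\big(\ell(F,\theta)-c\big)+\theta'(F)\big(\ell(F,\theta')+c\big)\Big]\\
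&\geq g_N\sum_{F\in Z^m}\min(\theta(F),\theta'(F))\;\geq\;\frac{g_N\,\rho^{2m}}2.
\end{align*}
The last step is Cauchy--Schwarz, since $\rho^m=\sum_F\sqrt{\theta(F)\theta'(F)}$ and the maxima sum to at most two. Take $m=\lfloor1/(4(1-\rho))\rfloor$. Then $\rho^{2m}\geq1/2$, so $g_N\leq16(1-\rho)$. Symmetry gives $g_N\leq1/N$. For the final inequality, use $1-\rho^N\geq(1-1/e)\min(1,N(1-\rho))$.
\end{proof}

\section{Dividing Realized Profits} \label{profit}
So far the sum has been fixed. In \cite{bax} it is the profit from decisions based on the data, and false data can reduce that profit. We now protect honest contributors from this loss as well.

Let $V(D)$ be the profit from training any learner on $D$. Assume that it is a bounded function of the label counts of $D$, the learner's coins, and a fixed number of out-of-sample examples. As in \cite{bax}, assume that it can be evaluated afterward for lists that were not used. Let $V_n(\theta)$ be its mean for $n$ genuine examples. If the empty list earns zero and all $N$ examples are honest, then by symmetry each has expected Shapley value $EV_N(\theta)/N$. This is the amount that we want to protect.

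Keep the assumptions of Section \ref{general}. Choose a bounded positive measurable function $w(\theta)$, with mean $\mu$. Let $\pi_w=w\pi/\mu$ be the reweighted prior, which also has integrable log-probabilities, and let $\rho_w$ be its value of $\rho$. Using separate parts of the out-of-sample sequence, none of them used for $V$, generate:
\begin{itemize}
\item the payments $\phi_i$ of the likelihood rule for the prior $\pi_w$;
\item the estimate $\hat w$ from Lemma \ref{unbiased};
\item replacement examples $y_1,\ldots,y_n$.
\end{itemize}
The priors $\pi$ and $\pi_w$ have the same null sets, so the first step ends with probability one. Let $u(S)$ be the profit for the list that has $d_j$ in each position $j\in S$ and $y_j$ in the other positions. (Replacing absent participants by random draws is familiar from feature attribution \cite{strumbelj}.) Pay example $i$
\begin{equation} \label{profitrule}
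\frac{u(\emptyset)}n+\Sh_i(u)+\hat w\Big(\phi_i-\frac1n\Big).
\end{equation}

\begin{theorem} \label{profitthm}
The payments in Expression \ref{profitrule} always total $V(D)$. If at least $h\geq1$ of the $N$ genuine examples are honest, then each honest example has expected payment at least
$$ \mu\,\frac{1-\rho_w^N}N-\frac{\epsilon_h}h, \qquad\hbox{where } \epsilon_h=E\sup_{n\geq h}\max\big(w(\theta)-V_n(\theta),0\big). $$
In particular, suppose that the prior is not a point mass and that $V_n(\theta)$ almost surely has a positive limit, and let $w$ be that limit. If $h\geq cN$ for a constant $c>0$, then as $N\to\infty$ each honest example earns at least $(1-o(1))\,EV_N(\theta)/N$, uniformly over what the others submit.
\end{theorem}

\begin{proof}
Summed over $i$, the first two terms give $u(\{1,\ldots,n\})=V(D)$, and the third gives zero.

Fix $\theta$ and the rest of the list, $F$. An honest example and its replacement are exchangeable, so each of its marginal contributions to $u$ has mean zero. Also $u(\emptyset)$ has mean $V_n(\theta)$, and $\hat w$ is independent of $\phi_i$. So the expected payment is
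$$ w(\theta)\,\ell(F,\theta)-\frac{w(\theta)-V_n(\theta)}n, $$
where $\ell$ belongs to the likelihood rule for $\pi_w$. The mean of the first term under $\pi$ is $\mu$ times the mean of $\ell$ under $\pi_w$, so Theorem \ref{generalthm} bounds it. Since $n\geq h$, the second term costs at most $\epsilon_h/h$.

For the last claim, bounded convergence gives $\epsilon_h\to0$ and $EV_N\to\mu>0$. Also $\rho_w<1$, because $\pi_w$ is not a point mass.
\end{proof}

The proof is unchanged if $\Sh_i(u)$ is replaced by the marginal contribution of $i$ in a single random order. So $n+1$ training runs suffice, whatever the learner.

\section{Discussion} \label{discussion}
These results show that honest shares can be protected without deciding which submissions are genuine, or who sent them. The price is risk, and Theorem \ref{variance} gives its asymptotic size for finitely many labels. In practice, negative payments would have to be backed by deposits. Our payments are unbounded, so it would be useful to know the best guarantee for a given deposit per example, and for a given number of trusted examples.

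The guarantee covers examples that cheaters have not seen. If an example leaks and is copied, then a rule that receives no names cannot tell the owner from the copier. Submissions should therefore stay sealed until the list is complete, and the out-of-sample examples must be beyond the contributors' control.

For the uniform prior, honesty is an exact equilibrium. For general priors we have shown only that the gain from cheating is exponentially small, and for realized profits our protection is only asymptotically complete. It would be interesting to characterize the priors and learners that allow exact protection, and to find a version of the likelihood rule that is practical for text or images.

Finally, we assumed that genuine examples share one distribution, so they all deserve the same expected pay. When contributors make measurements of different quality, the natural target is each contributor's Shapley value in the game of genuine data. We do not know whether that target can be guaranteed when both the quantity and the quality of data can be faked.

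\end{document}
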